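\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PE}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\un}{\mathbb{I}}
\newcommand{\wto}{\rightsquigarrow}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}

\title{Testing whether a large group of variables can be extreme simultaneously}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether the variables in a group can be extreme simultaneously may be decided by testing that their coefficient of tail dependence equals one. Chiapino, Sabourin and Segers proved asymptotic normality of the rank-based Hill estimator of this coefficient for a fixed group with a smooth stable tail dependence function. We remove both restrictions by applying the Hill estimator to waiting times instead of ranks. The new estimator has the same limit law in their setting, and it remains asymptotically normal without differentiability. Under a second-order condition met by every tail-dependent max-stable law, the logarithm of the group size need only be small compared with the number of marginal exceedances. The change of estimator is necessary: in a max-linear model, the standardized bias of the rank-based one diverges with the group size. A self-normalized test controls the family-wise error over a nearly exponential number of groups.

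\medskip\noindent\emph{Keywords:} multivariate extremes; coefficient of tail dependence; inverse sampling; max-linear models; high dimension.

\noindent\emph{MSC:} 62G32, 62G20, 62H15.
\end{abstract}

\section{Introduction}

A regional flood involves many gauging stations at once, and a market crash involves many assets. Assessing such risks requires knowing which groups of variables can be extreme together. These groups may be large, and their joint extremes are often caused by a few common factors.

The DAMEX \cite{goix} and CLEF \cite{clef} algorithms search for such groups by comparing empirical tail masses with a tolerance. Chiapino, Sabourin and Segers \cite{css} replaced the tolerance in CLEF by hypothesis tests. The test they recommend concerns the coefficient of tail dependence $\eta_\alpha$ \cite{lt} of a group $\alpha$. It rests on their Proposition~6, which extends a bivariate theorem of Draisma et al.\ \cite{draisma}: the rank-based Hill estimator of $\eta_\alpha$, computed from $k$ extremes, is asymptotically normal. The group is fixed and the stable tail dependence function must have continuous partial derivatives. The latter requirement excludes max-linear and heavy-tailed factor models.

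Later work has relaxed these restrictions in part. For pairs of variables, Lalancette, Engelke and Volgushev \cite{lev} dispense with smoothness under asymptotic independence. Under asymptotic dependence they do so for integrated statistics, by means of the hypi-convergence of \cite{bsv}. B\"ucher et al.\ \cite{bcev} obtain linearizations, Gaussian approximations and a bootstrap for many groups at once. Their linearization for a single group requires smoothness near the point of evaluation, and its error bound contains the term $|\alpha|/\sqrt k$.

This paper makes three contributions. First, we show that the conclusion of \cite[Proposition~6]{css} fails in a max-linear model, by a margin that grows with the group. Second, we modify the estimator and prove asymptotic normality without smoothness, for groups whose size may be as large as $\exp\{o(k)\}$. The modification costs nothing asymptotically: under the assumptions of \cite{css}, the limit law is unchanged. Third, we give a stopping criterion for CLEF that needs no estimated derivatives and controls the family-wise error.

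The modification is a form of Haldane's inverse sampling \cite{haldane}. Instead of counting how many observations exceed a given one, we count how many must be inspected before it has been exceeded a prescribed number of times. The closest antecedent is the finding of Dombry, Ribatet and Stoev \cite{drs} that the probability that one observation dominates a whole sample stabilizes as the sample grows. Waiting times of another kind, between exceedances at different sites, are used in \cite{jw}. Our proof involves U-statistics of growing degree, which Oorschot, Segers and Zhou \cite{osz} applied to univariate extremes.

Section~\ref{sec:rv} fixes the notation. Section~\ref{sec:hill} recalls the result of \cite{css} and gives the counterexample. The new estimator and the main theorem are in Section~\ref{sec:wait}, and simultaneous tests are in Section~\ref{sec:many}. Section~\ref{sec:concl} lists open questions. All proofs are in Appendix~\ref{sec:proofs}.

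\section{Regular variation and joint tails}\label{sec:rv}

Operations and inequalities on vectors are componentwise. We write $\|\cdot\|$ for the maximum norm of a vector, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, $\un$ for an indicator and $\wto$ for weak convergence.

Let $\bm X,\bm X_1,\dots,\bm X_n$ be independent vectors in $\mathbb R^d$ with distribution function $F$ and continuous margins $F_j$. For $\alpha\subset\{1,\dots,d\}$ with $|\alpha|\ge2$, put $\bm U=(1-F_j(X_j))_{j\in\alpha}$ and define $\bm U_i$ likewise. Suppressing $\alpha$, let
\[
Q(\bm u)=\PP[\bm U\le\bm u],\qquad q(t)=Q(t\bm 1),\qquad L(\bm u)=\PP[\exists j\in\alpha:U_j\le u_j].
\]
Regular variation means that the stable tail dependence function $\ell(\bm x)=\lim_{t\to0}L(t\bm x)/t$ exists. Every such function has an exponent measure $\Lambda$ on $[0,\infty]^\alpha\setminus\{\bm\infty\}$, homogeneous of order one and with Lebesgue margins, such that $\ell(\bm x)=\Lambda\{\bm y:\exists j,\ y_j<x_j\}$. The joint tail function and coefficient are
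\[
r(\bm x)=\lim_{t\to0}Q(t\bm x)/t=\Lambda\{\bm y:\bm y<\bm x\},\qquad \rho_\alpha=r(\bm 1),
\]
with $\rho_{\{j\}}=1$. The function $r$ is homogeneous, concave and Lipschitz. If $q$ is regularly varying at zero with index $1/\eta_\alpha$, then $\eta_\alpha\in(0,1]$ is the coefficient of tail dependence. The group is \emph{tail-dependent} if $\rho_\alpha>0$, in which case $\eta_\alpha=1$.

The group has \emph{max-stable dependence} if $L$ equals
\begin{equation}\label{eq:L0}
L_0(\bm u)=1-\exp\{-\ell(-\log(\bm 1-\bm u))\}.
\end{equation}
Equivalently, $\bm U$ has the law of $(1-\exp(-\min_{\bm y\in\Pi}y_j))_{j\in\alpha}$, where $\Pi$ is a Poisson process with intensity $\Lambda$.

\section{Coefficient of tail dependence: rank-based Hill estimator}\label{sec:hill}

Let $R_{i,j}$ be the rank of $X_{i,j}$ in its coordinate. Let $\widehat\eta^H$ be the Hill estimator based on the $k$ largest values of $\min_{j\in\alpha}n/(n+1-R_{i,j})$, where $k\to\infty$ and $k/n\to0$. For fixed $F$ and $\alpha$, the four conditions of \cite{css} entail the following.
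\begin{itemize}
\item[(C1)] $L(t\bm x)/t=\ell(\bm x)+O(t^\gamma)$ locally uniformly, for some $\gamma>0$.
\item[(C2)] $k=o(n^{2\gamma/(1+2\gamma)})$.
\item[(C3)] Each $\partial_j\ell$ exists and is continuous on $\{x_j>0\}$.
\item[(C4)] $Q(t\bm x)/q(t)=c(\bm x)+O(q_1(t))$, with $c$ homogeneous of order $1/\eta_\alpha$ and $q_1(t)\to0$.
\end{itemize}
As in \cite{draisma}, on which the proof in \cite{css} relies, we understand (C4) to be locally uniform and to include the bias condition $\sqrt k\,q_1(t_0)\to0$, where $nq(t_0)=k$. For $\rho_\alpha>0$, define
\begin{equation}\label{eq:v}
v(\bm\pi)=1-2\rho_\alpha+\rho_\alpha^{-1}\sum_{j,j'\in\alpha}\pi_j\pi_{j'}\rho_{\{j,j'\}}.
\end{equation}
Proposition~6 of \cite{css} states that $\sqrt k(\widehat\eta^H-\eta_\alpha)$ has a centered normal limit. The variance is $\eta_\alpha^2$ if $\rho_\alpha=0$ and $v(\nabla r(\bm 1))$ if $\rho_\alpha>0$. The latter is estimated by a plug-in statistic $\widehat\sigma_H^2$, with derivatives replaced by central differences of step $k^{-1/4}$.

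\begin{proposition}\label{prop:fail}
Let $X_j=\max(E_0,E_j)$ for $j\in\alpha=\{1,\dots,d\}$, where $d\ge2$ is fixed and $E_0,\dots,E_d$ are independent unit Fr\'echet variables. Then $\rho_\alpha=1/2$ and (C1) holds with $\gamma=1$. If $k\to\infty$ and $k=o(n^{2/3})$, then
\[
\sqrt k(\widehat\eta^H-1)\wto Y_d,\qquad \PE Y_d=-\mu_d/2,\qquad \Var Y_d\le5/2,
\]
where $\mu_d\sim\sqrt{2\log d}$ is the expected maximum of $d$ independent standard normal variables. Moreover, $\widehat\sigma_H^2\to d(d+1)/16$ in probability.
\end{proposition}

By Chebyshev's inequality, the one-sided test with any bounded variance estimate has an asymptotic size that tends to one as $d\to\infty$. With $\widehat\sigma_H^2$, the size tends to zero instead, because the standard error is inflated by a factor of order $d$.

The source of the bias is as follows. Each marginal threshold is estimated with an error, and the number of joint exceedances is governed by the least favourable of these errors. Their relative size decreases with the number of exceedances, which distorts the slope that the Hill estimator measures.

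\section{Coefficient of tail dependence: waiting-time estimator}\label{sec:wait}

We keep the number of exceedances fixed and vary the sample size. The distortion is then nearly the same factor at all thresholds, so it cancels from the slope.

Choose positive integers $\lambda\ge2$, $w$ and $m$, and put
\[
h=\lambda w,\qquad N=\lambda^2m,\qquad B=\lfloor n/N\rfloor,\qquad t=h/m.
\]
Split the sample into $B$ batches of size $N$ and discard the rest. Since we shall have $B\to\infty$, we may assume that $n=BN$. Independently for each observation $i$, and independently of the data, do the following.
\begin{enumerate}
\item Draw $A_i$ uniformly from $\{h-w+1,\dots,h\}$, and list the other $N-1$ members of the batch in uniformly random order.
\item For each $j$, let $\tau_{i,j}$ be the position in the list at which $X_{i,j}$ is exceeded in coordinate $j$ for the $A_i$-th time. Put $\tau_{i,j}=N$ if there is no such position.
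\end{enumerate}
The waiting times $\tau_{i,j}$ depend on the data only through ranks. They take at most $nNd$ comparisons and serve all groups. With $T_i=\min_{j\in\alpha}\tau_{i,j}$, we use the Hill estimator with threshold $m$ and censoring at $N$:
\[
\widetilde\eta=\frac{\sum_{i=1}^n\log^+(T_i/m)}{\sum_{i=1}^n\un\{m\le T_i<N\}}.
\]
The self-normalized statistic for a hypothesized value $\eta$ is
\[
S(\eta)=\frac{\sum_{b=1}^B\xi_b(\eta)}{\{\sum_{b=1}^B\xi_b(\eta)^2\}^{1/2}},\qquad
\xi_b(\eta)=\sum_{i\text{ in batch }b}\bigl[\log^+(T_i/m)-\eta\,\un\{m\le T_i<N\}\bigr].
\]
Ratios with zero denominator are set to zero.

From now on, $F$, $d$, $\alpha$ and the objects in the conditions below may depend on $n$. The expected numbers of marginal and of joint exceedances at level $t$ are
\[
K=nt,\qquad k=nq(t),\qquad\text{and we put }\rho_t=k/K\le1.
\]

\begin{condition}[Tuning]\label{c:tune}
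We have $\lambda\to\infty$, $B\to\infty$, $t\to0$, $k\ge\lambda^4$ and $\lambda\log(K|\alpha|)=o(w)$.
\end{condition}

\begin{condition}[Joint tail]\label{c:joint}
There are $\eta\in(0,1]$, bounded away from zero, and a measurable function $c$, homogeneous of order $1/\eta$ with $c(\bm 1)=1$, such that
\[
\delta=\sup_{\bm x\in[0,3]^\alpha}|Q(t\bm x)/q(t)-c(\bm x)|\quad\text{satisfies}\quad\lambda\sqrt k\,\delta\to0.
\]
\end{condition}

\begin{condition}[Domain of attraction]\label{c:doa}
For some stable tail dependence function $\ell$, with $L_0$ as in \eqref{eq:L0}, one of the following holds.
\begin{itemize}
\item[(a)] The size $|\alpha|$ is bounded, and $\delta'=t+\sup_{\bm x\in[0,3]^\alpha}|L(t\bm x)/t-\ell(\bm x)|$ satisfies $\lambda^7B\delta'\to0$.
\item[(b)] The quantity $\delta'=t+\sup_{\bm 0\ne\bm u\in[0,3t]^\alpha}|L(\bm u)/L_0(\bm u)-1|$ satisfies $\lambda^2\sqrt k\,\delta'\to0$.
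\end{itemize}
\end{condition}

No derivative appears in these conditions. The powers of $\lambda$ are mild, since $\lambda$ may grow arbitrarily slowly.

\begin{theorem}\label{th:main}
Under Conditions~\ref{c:tune}--\ref{c:doa}, there are deterministic functions $\psi=\psi_n$, given in \eqref{eq:psi}, such that $\sigma_n^2=\Var\psi(\bm U)/q(t)$ is bounded and
\begin{equation}\label{eq:lin}
\sqrt k(\widetilde\eta-\eta)=\frac1{\sqrt k}\sum_{i=1}^n\{\psi(\bm U_i)-\PE\psi(\bm U)\}+o_{\PP}(1).
\end{equation}
If $\liminf\sigma_n>0$, then
\[
\sqrt k(\widetilde\eta-\eta)/\sigma_n\wto\mathcal N(0,1)\qquad\text{and}\qquad S(\eta)\wto\mathcal N(0,1).
\]
The variance has the following properties.
\begin{itemize}
\item[(i)] If $\rho_t\to0$, then $\sigma_n^2=\eta^2+o(1)$.
\item[(ii)] If $\eta\to1$, then $(1-\rho_t)^2/6-o(1)\le\sigma_n^2\le9(1-\rho_t)+o(1)$.
\item[(iii)] Let $F$ be fixed and regularly varying, and let $\alpha$ be fixed, with $\rho_\alpha>0$ and $c=r/\rho_\alpha$. Then
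\[
\sigma_n^2\to v(\bm\pi)\in[(1-\rho_\alpha)^2,\,1-\rho_\alpha]
\]
for some $\bm\pi\ge\bm 0$ with $\sum_j\pi_j=\rho_\alpha$. The limit does not depend on the tuning. If $r$ is differentiable at $\bm 1$, one may take $\bm\pi=\nabla r(\bm 1)$.
\end{itemize}
\end{theorem}

The leading term in \eqref{eq:lin} does not involve the auxiliary randomization. To aim at a given threshold $t_0$, one may take
\begin{equation}\label{eq:tune}
w=\lfloor nt_0/\lambda^4\rfloor,\qquad m=\lceil\lambda w/t_0\rceil.
\end{equation}
For a fixed group, we then recover the limit theorem of \cite{css} without (C3).

\begin{corollary}[Fixed groups]\label{cor:fixed}
Let $F$ be fixed and regularly varying, and let $\alpha$ be fixed. Let $k_0=nq(t_0)\to\infty$ with $k_0=o(n)$. With $k_0$ in the role of $k$, assume either (C4), or (C1), (C2) and $\rho_\alpha>0$. If $\lambda\to\infty$ slowly enough in \eqref{eq:tune}, then
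\[
\sqrt{k_0}(\widetilde\eta-\eta_\alpha)\wto\mathcal N(0,\sigma^2),
\]
where $\sigma^2=\eta_\alpha^2$ if $\rho_\alpha=0$, and $\sigma^2=v(\bm\pi)$ as in Theorem~\ref{th:main}(iii) otherwise.
\end{corollary}

The next corollary covers max-linear, asymmetric logistic and Brown--Resnick models alike.

\begin{corollary}[Large groups]\label{cor:large}
For each $n$, let the group $\alpha$ have max-stable dependence, with $\limsup\rho_\alpha<1$. Suppose that $K_0=nt_0$ satisfies
\[
\rho_\alpha K_0\to\infty,\qquad K_0^3=o(\rho_\alpha n^2),\qquad\log|\alpha|=o(K_0).
\]
Use \eqref{eq:tune} with any $\lambda\to\infty$ such that
$\lambda^5=o(\min\{\rho_\alpha K_0,\ \rho_\alpha n^2/K_0^3,\ K_0/\log(K_0|\alpha|)\})$.
Then $\sigma_n$ is bounded away from zero and infinity, and both $\sqrt{\rho_\alpha K_0}(\widetilde\eta-1)/\sigma_n$ and $S(1)$ converge weakly to $\mathcal N(0,1)$.
\end{corollary}

If $\rho_\alpha$ is bounded away from zero, the bound on $K_0$ is (C2) with $\gamma=1$, whatever the size of the group. Exact max-stability is not needed in Theorem~\ref{th:main}. For instance, $L_0=\ell\cdot\{1+O(|\alpha|t)\}$ on $[0,3t]^\alpha$. Hence Condition~\ref{c:doa}(b) also holds if $L/\ell=1+O(t^\gamma)$ there and $\lambda^2\sqrt k(t^\gamma+|\alpha|t)\to0$.

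\section{Stopping criteria for one group and for many}\label{sec:many}

By Theorem~\ref{th:main}, rejecting $H_0:\eta=1$ when $S(1)$ is below a normal quantile gives a test of exact asymptotic level, provided $\limsup\rho_t<1$. The test detects alternatives at distance $k^{-1/2}$.

\begin{corollary}\label{cor:power}
Assume Conditions~\ref{c:tune}--\ref{c:doa}. If $\sqrt k(1-\eta)\to\infty$, then $S(1)\to-\infty$ in probability. If $\sqrt k(1-\eta)$ is bounded and $\limsup\rho_t<1$, then $S(1)+\sqrt k(1-\eta)/\sigma_n\wto\mathcal N(0,1)$.
\end{corollary}

CLEF examines a group only if its subgroups have been retained, so one false rejection also removes every superset. This calls for a simultaneous bound. We now display $\alpha$ in the notation and use the same tuning for all groups.

\begin{theorem}\label{th:many}
Let $\mathcal A_n$ be a family of at most $G$ groups, where $G\to\infty$ and $\log G=o(\min\{B,\min_{\alpha\in\mathcal A_n}k_\alpha\})$. Suppose that Conditions~\ref{c:tune}--\ref{c:doa}, with $\eta=\eta_\alpha$, and $\liminf\sigma_n>0$ hold along every sequence of groups $\alpha\in\mathcal A_n$. Then, for every $\varepsilon>0$,
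\[
\PP\Bigl[\max_{\alpha\in\mathcal A_n}|S_\alpha(\eta_\alpha)|>(1+\varepsilon)\sqrt{2\log G}\Bigr]\to0.
\]
\end{theorem}

As an example, let $\bm X$ have max-stable dependence, with $d\to\infty$. Let $\mathcal A_n$ consist of the tail-dependent groups of size at most $s_0$, and suppose that their coefficients $\rho_\alpha$ are bounded away from $0$ and $1$. Assume that
\[
K_0=o(n^{2/3}),\qquad s_0\log d=o(K_0/\log K_0).
\]
Take $w=\lceil\lambda^2\log K_0\rceil$ and $m=\lceil\lambda wn/K_0\rceil$ with $\lambda\to\infty$ slowly, so that $B\sim K_0/(\lambda^5\log K_0)$. The conditions hold as in Corollary~\ref{cor:large}, with $G=d^{s_0}$. With probability tending to one, the criterion $S_\alpha(1)<-(1+\varepsilon)\sqrt{2s_0\log d}$ then discards no member of $\mathcal A_n$.

\section{Conclusion}\label{sec:concl}

Replacing ranks by waiting times preserves the limit law of the Hill estimator in the smooth case and extends asymptotic normality to non-smooth models and very large groups. Our results are asymptotic, and the choice of $\lambda$, $w$ and $m$ in finite samples remains to be studied. We have not shown that the range $\log|\alpha|=o(K)$ is the largest possible. It would also be useful to weaken Condition~\ref{c:doa}(b), which is restrictive when $|\alpha|t$ is large, and to allow serial dependence.

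\appendix
\section{Proofs}\label{sec:proofs}

The Efron--Stein, Bernstein and Gaussian Poincar\'e inequalities used below can be found in \cite{blm}.

\begin{lemma}\label{lem:ms}
Under max-stable dependence, $|Q(\bm u)-r(\bm u)|\le4\|\bm u\|^2$ whenever $\|\bm u\|\le1/2$.
\end{lemma}

\begin{proof}
Put $\bm x=-\log(\bm 1-\bm u)$, so that $\bm u\le\bm x\le(1+\|\bm u\|)\bm u$. Then $Q(\bm u)$ is the probability that for each $j$ some $\bm y\in\Pi$ has $y_j\le x_j$. One point serves all $j$ with probability $1-e^{-r(\bm x)}$.

Fix $j_0\in\alpha$. If the event occurs and no point serves all $j$, there are distinct $\bm y,\bm y'\in\Pi$ such that $y_{j_0}\le x_{j_0}$ and $\bm y'$ serves the first coordinate that $\bm y$ does not. The expected number of such pairs is at most $\|\bm x\|^2$. Thus $1-e^{-r(\bm x)}\le Q(\bm u)\le r(\bm x)+\|\bm x\|^2$. The claim follows since $r$ is monotone and homogeneous and $r(\bm u)\le\|\bm u\|$.
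\end{proof}

We recall a standard fact that requires no smoothness; see \cite{einmahl} and the proof of Theorem~4.6 in \cite{eks}. Let $F$ be fixed and regularly varying, let $\alpha$ be fixed, and let $h\to\infty$ and $h/s\to0$. The processes
\[
\mathbb W(\bm x)=\frac1{\sqrt h}\sum_{i=1}^s[\un\{\bm U_i\le h\bm x/s\}-Q(h\bm x/s)],\qquad
\mathbb W_j(x)=\frac1{\sqrt h}\sum_{i=1}^s[\un\{U_{i,j}\le hx/s\}-hx/s]
\]
converge jointly and weakly, for the uniform metric on compact sets, to continuous processes $W$ and $W_j$. These are the values on $\{\bm y<\bm x\}$ and $\{y_j<x\}$ of a Gaussian white noise with intensity $\Lambda$. By Vervaat's lemma, the marginal order statistics satisfy
\begin{equation}\label{eq:vervaat}
\zeta_j(x):=(s/h)U_{(\lfloor hx\rfloor),j}=x-h^{-1/2}\mathbb W_j(x)+o_{\PP}(h^{-1/2})
\end{equation}
locally uniformly. Let $r'(\bm v)=\lim_{\epsilon\downarrow0}\{r(\bm 1+\epsilon\bm v)-r(\bm 1)\}/\epsilon$, which exists by concavity, and put
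\[
Z(x)=W(x\bm 1)+r'\bigl((-W_j(x))_{j\in\alpha}\bigr).
\]

\begin{lemma}\label{lem:fixed}
In this setting, let $\Theta(y)$ count the $i\le s$ such that, for every $j\in\alpha$, $U_{i,j}$ is among the $\lfloor y\rfloor$ smallest of $U_{1,j},\dots,U_{s,j}$. Then
\begin{equation}\label{eq:L2}
\|\Theta(y)-sq(y/s)\|_2\le(2|\alpha|+1)\sqrt y,\qquad0\le y\le s.
\end{equation}
Suppose that $(s/h)Q(h\bm x/s)=\theta r(\bm x)+o(h^{-1/2})$ uniformly on $[0,3]^\alpha$, where $\theta\to1$. Then $h^{-1/2}\{\Theta(hx)-\theta\rho_\alpha hx\}\wto Z(x)$ uniformly on compact subsets of $(0,2]$, jointly with $\mathbb W_j\wto W_j$.
\end{lemma}

\begin{proof}
The count $\Theta(y)$ differs from $\#\{i:s\|\bm U_i\|\le y\}$ by at most $\sum_j|\#\{i:sU_{i,j}\le y\}-\lfloor y\rfloor|$. Binomial variances give \eqref{eq:L2}. Next,
\[
h^{-1/2}\Theta(hx)=\mathbb W(\bm\zeta(x))+\sqrt h\,\theta\, r(\bm\zeta(x))+o_{\PP}(1).
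\]
Insert \eqref{eq:vervaat} and use the homogeneity of $r$. The limit defining $r'$ is locally uniform in $\bm v$ because $r$ is Lipschitz.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
The model is max-stable with $r(\bm x)=\frac12\min_jx_j$, and (C1) follows from \eqref{eq:L0}. By Lemma~\ref{lem:ms}, Lemma~\ref{lem:fixed} applies with $s=n$, $h=2k$ and $\theta=1$. Put $Z_n(x)=h^{-1/2}\{\Theta(hx)-hx/2\}$, and let $x_n$ be the smallest $x$ with $\Theta(hx)\ge k+1$. As $Z$ is continuous, $\sqrt h(x_n-1)=-2Z_n(1)+o_{\PP}(1)$. Moreover,
\[
\widehat\eta^H=\frac1k\int_0^{x_n}\Theta(hx)\frac{dx}x=x_n+\frac2{\sqrt h}\int_0^{x_n}Z_n(x)\frac{dx}x.
\]
By \eqref{eq:L2} and Lemma~\ref{lem:ms}, $\|Z_n(x)\|_2=O(\sqrt x)$ on $(0,2]$, which controls the integral near zero. Hence $\sqrt k(\widehat\eta^H-1)\wto\sqrt2\,I(Z)$, where $I(f)=\int_0^1f(x)\,dx/x-f(1)$.

For independent Brownian motions $\mathcal B_0,\dots,\mathcal B_d$, we have $W(x\bm 1)=\mathcal B_0(x)/\sqrt2$ and $W_j=(\mathcal B_0+\mathcal B_j)/\sqrt2$. Therefore
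\[
Y_d=\{I(\mathcal B_0)-I(\mathcal M)\}/2,\qquad\mathcal M=\max_{1\le j\le d}\mathcal B_j.
\]
Here $I(\mathcal B_0)$ is standard normal and independent of $\mathcal M$. Also $\PE\mathcal M(x)=\mu_d\sqrt x$, and $\Var\mathcal M(x)\le x$ by the Poincar\'e inequality. Thus $I(\mathcal M)$ has mean $\mu_d$ and standard deviation at most $3$, which gives the stated moments.

Finally, by \eqref{eq:vervaat} and the Lipschitz property, the empirical joint tail function equals $r+O_{\PP}(k^{-1/2})$ locally uniformly. Each central difference therefore tends to $1/4$. Since $\rho_{\{j,j'\}}=1/2$ for $j\ne j'$, we get $\widehat\sigma_H^2\to v(\bm 1/4)=d(d+1)/16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Write $q=q(t)$ and $q_s=qm/s$. All bounds are uniform in the integer $s\in[m,N]$. Implied constants depend only on the lower bound for $\eta$, except where $|\alpha|$ is assumed bounded. Define
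\[
D_{i,s}=\max_{j\in\alpha}\#\{l\le s:U_{l,j}<U_{i,j}\},\qquad\varphi(y)=\PP[A_1>y].
\]
On the integers, $\varphi(y)-\varphi(y+1)=w^{-1}\un\{h-w\le y<h\}$. The event $T_i\ge s$ means that, in each coordinate, the first $s-1$ members of the list exceed observation $i$ fewer than $A_i$ times. Hence
\[
p(s):=\PP[T_1\ge s]=\PE\varphi(D_{1,s}).
\]
Let $M_s$ count the $i$ in the first batch with $T_i\ge s$. Then $\xi_1(\eta)=\sum_{s=m}^N\nu_sM_s$, where
\[
\nu_m=-\eta,\qquad\nu_s=\log\frac s{s-1}+\eta\,\un\{s=N\}\quad(m<s\le N).
\]
Note that
\begin{equation}\label{eq:nu}
\sum_s|\nu_s|=O(\log\lambda),\qquad\sum_s|\nu_s|(m/s)^{1/4}=O(1).
\end{equation}

\medskip\noindent\emph{Step 1: localization.}
By Condition~\ref{c:tune}, there is $z=o(w)$ with $\log(K|\alpha|)=o(z^2/h)$. Put $C_j=\#\{l\le s:U_{l,j}<U_{1,j}\}$ and
\[
\mathcal E_s=\bigcup_{j\in\alpha}\bigl\{\min(C_j,sU_{1,j})\le2h,\ |C_j-sU_{1,j}|>z\bigr\}.
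\]
Given $sU_{1,j}=y$, the variable $C_j$ is binomial with mean in $[y-1,y]$. By Bernstein's inequality, the $j$-th event has conditional probability at most $2e^{-c_0z^2/h}$ if $y\le4h$, and at most $e^{-c_0y}$ if $y>4h$. Here $c_0>0$ is an absolute constant. Integrating and using $h/s\le Kq_s$, we get
\begin{equation}\label{eq:bad}
\PP[\mathcal E_s]=O\bigl(|\alpha|(h/s)e^{-c_0z^2/h}\bigr)=O(q_s/K).
\end{equation}
Outside $\mathcal E_s$, the variables $D_{1,s}$ and $s\|\bm U_1\|$ differ by at most $z$ as soon as one of them is at most $2h$. We have $z/h=o(1/\lambda)$, $\delta=o(\lambda^{-3})$ and $q_s\ge q/\lambda^2$. Condition~\ref{c:joint} therefore shows that, uniformly in $0\le y\le2h$,
\begin{equation}\label{eq:loc}
\PP[D_{1,s}<y]\ \text{ and }\ \PP[s\|\bm U\|\le y]\quad\text{both equal}\quad q\Bigl(\frac{my}{sh}\Bigr)^{1/\eta}+o(q_s/\lambda).
\end{equation}
This step also applies to $s=m-1$. Put $\chi_s(\bm u)=\un\{\|\bm u\|\le h/s\}$. Since $h-w<A_1\le h$, it follows that
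\begin{equation}\label{eq:ind}
\PP[\un\{T_1\ge s\}\ne\chi_s(\bm U_1)]=O(q_s/\lambda).
\end{equation}

\medskip\noindent\emph{Step 2: linearization.}
Given the data, the $T_i$ are independent. By \eqref{eq:ind}, $M_s$ therefore differs from $\overline M_s=\PE[M_s\mid\text{data}]$ by $O(\sqrt{Nq_s/\lambda})$ in $L^2$. The variable $\overline M_s$ is $N/s$ times the U-statistic of degree $s$ on the batch with kernel
\[
H=\sum_{i=1}^s\varphi(D_{i,s}).
\]

Call $l\ne i$ \emph{pivotal} for $i$ if deleting observation $l$ lowers $D_{i,s}$. Such an $l$ is counted in every coordinate attaining the maximum, so at most $D_{i,s}$ observations are pivotal for $i$. Let $V$ be the set of $i\le s$ with $h-w<D_{i,s}\le h$. Its members are among the $h+1$ smallest in any one coordinate, so $|V|\le h+1$. Deleting $l$ lowers $H$ by $\varphi(D_{l,s})-\beta_l$, where
\[
\beta_l=w^{-1}\#\{i\in V:l\text{ is pivotal for }i\},\qquad\max_l\beta_l\le\lambda+1,\qquad\sum_l\beta_l\le\lambda|V|.
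\]
By \eqref{eq:loc}, $\PE H=O(mq)$ and $\PE|V|=O(mq/\lambda)$. The Efron--Stein inequality gives
\begin{equation}\label{eq:ES}
\Var H\le\PE\sum_l\{\varphi(D_{l,s})-\beta_l\}^2\le\PE H+\lambda(\lambda+1)\PE|V|=O(Nq/\lambda).
\end{equation}
In Hoeffding's decomposition, passing from the kernel to the U-statistic multiplies the total variance of the terms of order $e$ by $\binom se/\binom Ne\le(s/N)^e$. The terms of order at least two thus contribute at most $\Var H$ to $\Var\overline M_s$. The first-order term of $\overline M_s$ is the centered version of $\sum_{i\le N}(a_s-b_s)(\bm U_i)$, where
\[
a_s(\bm u)=\PE[\varphi(D_{s,s})\mid\bm U_s=\bm u],\qquad b_s(\bm u)=\PE[\beta_s\mid\bm U_s=\bm u].
\]
By \eqref{eq:ind} and Jensen's inequality, $\PE(a_s-\chi_s)^2(\bm U)=o(q_s)$.

We next approximate $b_s$. Let $\Omega_s=\{h-w\le D_{1,s-1}<h\}$. Let $\mathcal J$ be the set of coordinates attaining $D_{1,s-1}$, and let $J=\min\mathcal J$. By symmetry,
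\[
b_s(\bm u)=\frac{s-1}w\,\PP[\Omega_s,\ \exists j\in\mathcal J:u_j<U_{1,j}].
\]
Define
\begin{gather*}
\pi_{s,j}=\frac{s-1}w\,\PP[\Omega_s,\ J=j],\qquad b_s^\circ(\bm u)=\sum_{j\in\alpha}\pi_{s,j}\un\{u_j\le h/s\},\\
b_s^-(\bm u)=\frac{s-1}w\,\PP[\Omega_s,\ u_J\le(h-2w)/s<U_{1,J}].
\end{gather*}
Both $b_s$ and $b_s^\circ$ lie between $b_s^-$ and $\bar\pi_s=\sum_j\pi_{s,j}$. By \eqref{eq:loc}, both $\lambda\PP[\Omega_s]$ and $\lambda\PE|V|/s$ equal $\omega_s+o(q_s)$, where $\omega_s=q(m/s)^{1/\eta}/\eta$. In particular,
\begin{equation}\label{eq:pibar}
\bar\pi_s=\rho_t\{\eta^{-1}(m/s)^{1/\eta-1}+o(1)\}=O(\rho_t).
\end{equation}
Since the margins are uniform, $\PE b_s^\circ(\bm U)=\bar\pi_sh/s=\omega_s+o(q_s)$. On $\Omega_s\setminus\mathcal E_{s-1}$ we have $U_{1,J}>(h-2w)/s$, so $\PE b_s^-(\bm U)=\omega_s+o(q_s)$ as well. Finally,
\[
\PE b_s(\bm U)=s^{-1}\PE\sum_l\beta_l\le\lambda\PE|V|/s=\omega_s+o(q_s).
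\]
Hence $\PE|b_s-b_s^\circ|(\bm U)=o(q_s)$. As both functions are bounded, $\PE(b_s-b_s^\circ)^2(\bm U)=o(q_s)$ too.

Now put
\begin{equation}\label{eq:psi}
f_s=\chi_s-b_s^\circ,\qquad\psi=\sum_{s=m}^N\nu_sf_s.
\end{equation}
We have shown that
\begin{equation}\label{eq:Ms}
\Bigl\|M_s-Np(s)-\sum_{i\le N}\{f_s(\bm U_i)-\PE f_s(\bm U)\}\Bigr\|_2=o(\sqrt{Nq_s})+O(\sqrt{Nq/\lambda}).
\end{equation}
Summing with the help of \eqref{eq:nu} gives
\begin{equation}\label{eq:batch}
\xi_b(\eta)=\PE\xi_1(\eta)+\Psi_b+R_b,\qquad\Psi_b=\sum_{i\text{ in batch }b}\{\psi(\bm U_i)-\PE\psi(\bm U)\},
\end{equation}
where the $R_b$ are independent and centered with $\PE R_b^2=o(Nq)$. The $f_s$ are uniformly bounded and $\PE|f_s(\bm U)|=O(q_s)$. By \eqref{eq:nu} and Minkowski's inequality,
\begin{equation}\label{eq:mom}
\PE|\psi(\bm U)|^e=O(q)\quad(e=1,2,4),\qquad\PE\Psi_b^4=O((Nq)^2+Nq).
\end{equation}

\medskip\noindent\emph{Step 3: cancellation of the bias.}
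The error in \eqref{eq:loc} is too large to control $\PE\xi_1(\eta)$. We show instead that $p(s)$ is close to a power of $s$ times an unknown constant.

Let $\Pi$ be a Poisson process whose intensity $\Lambda$ is the exponent measure of the function $\ell$ in Condition~\ref{c:doa}. Put $D^*(\bm x)=\max_j\Pi\{\bm y:y_j<x_j\}$. Let $\bm x(\bm u)=\bm u$ in case (a) and $\bm x(\bm u)=-\log(\bm 1-\bm u)$ in case (b). We claim that
\begin{equation}\label{eq:poi}
\sup_{\|\bm u\|\le3t}\bigl|a_s(\bm u)-\PE\varphi\bigl(D^*((s-1)\bm x(\bm u))\bigr)\bigr|=O(\Delta),
\end{equation}
where $\Delta=\lambda^2\sqrt{\delta'/h}$ in case (a) and $\Delta=\lambda\delta'$ in case (b). Fix such a $\bm u$, and call the $s-1$ observations compared with it the competitors. By homogeneity, $D^*((s-1)\bm x)$ has the law of $D^*(\bm x)$ computed from the union of $s-1$ independent copies of $\Pi$.

\emph{Case (a).} By inclusion--exclusion, the laws of $(\un\{U_j<u_j\})_j$ and $(\Pi\{y_j<u_j\})_j$ are at total variation distance $O(\delta't)$. Here we use that the latter vector involves two or more points with probability $O(t^2)$. Under a maximal coupling, each coordinate of the difference has second moment $O(\delta't)$. It also has mean zero, since both terms have mean $u_j$. Summing over $s-1$ independent copies, the two maximal counts differ by $O(\sqrt{s\delta't})$ in $L^1$. As $\varphi$ is $1/w$-Lipschitz on the integers and $st\le\lambda^2h$, \eqref{eq:poi} follows.

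\emph{Case (b).} Replace the competitors one at a time by vectors with the max-stable law \eqref{eq:L0}. At the $l$-th replacement, let $D'$ be the maximal count among the other competitors. Let $\bm u'$ equal $\bm u$ on the coordinates attaining $D'$ and zero elsewhere. Given the others, competitor $l$ is pivotal with probability $L(\bm u')$ before the replacement and $L_0(\bm u')$ after it. The expectation of $\varphi$ thus changes by at most
\[
w^{-1}\PE\bigl[\un\{D'<h\}\,|L-L_0|(\bm u')\bigr].
\]
For large $n$, $|L-L_0|\le2\delta'\min(L,L_0)$ on $[0,3t]^\alpha$. The change is therefore at most $2\delta'/w$ times the probability that $l$ is pivotal and the maximal count is at most $h$. This probability may be computed either before or after the replacement.

In one of these two samples, at least $s/2$ competitors, including $l$, share the law of $l$. At most $h$ competitors are pivotal when the maximal count is at most $h$. By exchangeability, the probability is at most $2h/s$. All replacements together thus cost at most $4\lambda\delta'$.

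Next, generate the max-stable competitors from independent copies $\Pi_1,\dots,\Pi_{s-1}$ of $\Pi$. Their count in coordinate $j$ is the number of copies that have a point with $y_j<x_j(\bm u)$. Their maximal count $D^0$ is therefore at most the maximal count $D^*$ of the union. Given the union, its points carry independent uniform labels in $\{1,\dots,s-1\}$. Without looking at the labels, select $\min(D^*,h)$ of the points counted in a coordinate attaining $D^*$. Then $D^0$ is at least $\min(D^*,h)$ minus the number of selected pairs with equal labels. Since $\varphi$ vanishes from $h$ on,
\[
0\le\PE\{\varphi(D^0)-\varphi(D^*)\}\le\frac{h^2}{2w(s-1)}\le\lambda t.
\]
This proves \eqref{eq:poi}.

Let $A$ be distributed as $A_1$, with $A$, $\Pi$ and $\bm U$ independent. Let $Y_j$ be the $A$-th smallest $j$-th coordinate of the points of $\Pi$. Then $\PE\varphi(D^*(\bm x))=\PP[\bm x\le\bm Y]$, and the law of $\bm Y$ does not depend on $s$. Given $A$, each $Y_j$ has a Gamma law with shape $A\le h$, so $\PP[\|\bm Y\|>2h]\le|\alpha|e^{-c_0h}=O(1/K)$.

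By \eqref{eq:bad}, the region $\|\bm U\|>3t$ contributes $O(q/K)$ to $p(s)=\PE a_s(\bm U)$. Its complement has probability $O(q)$. If $\|\bm Y\|\le2h$, then $(s-1)\bm x(\bm U)\le\bm Y$ implies $\|\bm U\|\le3t$. Hence \eqref{eq:poi} gives
\[
p(s)=\PP\bigl[\bm x(\bm U)\le\bm Y/(s-1),\ \|\bm Y\|\le2h\bigr]+O\bigl(q(\Delta+1/K)\bigr).
\]
For $\|\bm y\|\le3t$, the probability $\PP[\bm x(\bm U)\le\bm y]$ equals $Q(\bm y)$ in case (a). In case (b) it lies between $Q((1-3t)\bm y)$ and $Q(\bm y)$, and $t\le\Delta$. By Condition~\ref{c:joint} and the monotonicity of $Q$, $c$ is uniformly bounded on $[0,3]^\alpha$. Its homogeneity now yields
\[
p(s)=q\Bigl\{\kappa\Bigl(\frac m{s-1}\Bigr)^{1/\eta}+O(\delta+\Delta+1/K)\Bigr\},\qquad
\kappa=\PE[c(\bm Y/h);\ \|\bm Y\|\le2h]=O(1).
\]
The factor $\kappa$ does not depend on $s$. Comparison with an integral gives
\[
\sum_s\nu_s\Bigl(\frac m{s-1}\Bigr)^{1/\eta}=\int_m^N\Bigl(\frac mx\Bigr)^{1/\eta}\frac{dx}x-\eta\Bigl\{1-\Bigl(\frac mN\Bigr)^{1/\eta}\Bigr\}+O(1/m)=O(1/m).
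\]
Consequently,
\begin{equation}\label{eq:bias}
k^{-1/2}B\,\PE\xi_1(\eta)=O\bigl(\sqrt k\,\{1/m+(\delta+\Delta+1/K)\log\lambda\}\bigr)=o(1).
\end{equation}
In case (b), the last equality is immediate from the conditions and $1/m\le t$. In case (a), use $k\le K=B\lambda^2h$, which gives $k\Delta^2\le\lambda^6B\delta'$ and $\sqrt k/m\le B\lambda^2t$.

\medskip\noindent\emph{Step 4: limit laws.}
The denominator of $\widetilde\eta$ has mean $n\{p(m)-p(N)\}=k\{1+o(1)\}$ by \eqref{eq:loc}, and variance $O(k)$ by \eqref{eq:Ms}. Together with \eqref{eq:batch} and \eqref{eq:bias}, this gives \eqref{eq:lin}. By \eqref{eq:mom}, $\sigma_n$ is bounded, and Lyapunov's condition holds if $\liminf\sigma_n>0$.

Further, $k^{-1}\sum_b\Psi_b^2$ has mean $\sigma_n^2$ and variance $O(1/B+1/k)$, while $\sum_b\{\xi_b(\eta)-\Psi_b\}^2=o_{\PP}(k)$. Hence
\begin{equation}\label{eq:stud}
k^{-1}\sum_b\xi_b(\eta)^2=\sigma_n^2+o_{\PP}(1),
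\end{equation}
and the statement on $S(\eta)$ follows.

\medskip\noindent\emph{Step 5: the variance.}
By \eqref{eq:mom}, $\sigma_n^2=\PE\psi(\bm U)^2/q+o(1)$. For $M>1$, the terms of $\psi$ with $s>Mm$ have total $L^2$ norm $O(\sqrt{q/M})$. It therefore suffices to take limits for bounded $s/m$ and then let $M\to\infty$.

(i) We have $\PE b_s^\circ(\bm U)^2\le\bar\pi_s\PE b_s^\circ(\bm U)=O(\rho_tq_s)$, so $f_s$ may be replaced by $\chi_s$. By \eqref{eq:loc}, $\sigma_n^2=\PE(\eta E-\eta)^2+o(1)=\eta^2+o(1)$, with $E$ standard exponential.

(ii) For bounded $s/m$, \eqref{eq:pibar} gives $\bar\pi_s=\rho_t+o(1)$. Since $b_s^\circ=\bar\pi_s$ where $\chi_s=1$,
\[
\PE f_s(\bm U)^2\le(1-2\bar\pi_s)q(h/s)+\bar\pi_s\PE b_s^\circ(\bm U)=q_s\{1-\rho_t+o(1)\}.
\]
As $\sum_s|\nu_s|\sqrt{m/s}\to3$, the upper bound follows.

For the lower bound, let $\Omega=\{\|\bm U\|\le e^{-3}t\}$, so that $\PP[\Omega]\sim e^{-3}q$. For $s\le e^3m$ we have $f_s(\bm U)=1-\bar\pi_s$ on $\Omega$, and the corresponding $\nu_s$ sum to $2+o(1)$. For $s>e^3m$ we have $\nu_s>0$, and $f_s(\bm U)\le0$ outside $\Omega$. For these $s$, $\PE[f_s(\bm U);\Omega]\ge\PE f_s(\bm U)=o(q_s)$. Thus
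\[
\PE[\psi(\bm U);\Omega]\ge2e^{-3}(1-\rho_t)q-o(q).
\]
The Cauchy--Schwarz inequality gives $\sigma_n^2\ge4e^{-3}(1-\rho_t)^2-o(1)$, and $4e^{-3}>1/6$.

(iii) Take any sequence $s\in[m,N]$. Lemma~\ref{lem:fixed} applies with $\theta=\rho_t/\rho_\alpha$, because the error in its hypothesis is $O(\lambda^2\delta)$ and $\sqrt h\,\lambda^2\delta=\lambda\delta\sqrt{K/B}\to0$. Now $H=w^{-1}\sum_{a=h-w+1}^h\Theta(a)$ and $w/h\to0$. After subtracting a constant, $H/\sqrt h$ is therefore bounded in $L^2$ and converges weakly to $Z(1)$, jointly with the $\mathbb W_j(1)$. The latter are bounded in $L^4$, so uniform integrability gives
\[
\Cov(H/\sqrt h,\mathbb W_j(1))\to\PE[Z(1)W_j(1)].
\]
By Step~2, the left-hand side equals
\[
\frac sh\Cov\bigl((a_s-b_s)(\bm U),\un\{U_j\le h/s\}\bigr)=\rho_\alpha-(\Sigma\bm\pi_s)_j+o(1),\qquad\Sigma=(\rho_{\{j,j'\}})_{j,j'\in\alpha}.
\]
Thus $\Sigma\bm\pi_s$ converges, uniformly in $s$, to a vector determined by $\Lambda$. This vector equals $\Sigma\bm\pi$ for any limit point $\bm\pi$ of $\bm\pi_m$, and $\sum_j\pi_j=\rho_\alpha$ by \eqref{eq:pibar}. If $r$ is differentiable at $\bm 1$, then $Z(1)=W(\bm 1)-\sum_j\partial_jr(\bm 1)W_j(1)$. The vector then also equals $\Sigma\nabla r(\bm 1)$, and we may take $\bm\pi=\nabla r(\bm 1)$.

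It follows that $(\bm\pi_s-\bm\pi)^\top\Sigma(\bm\pi_s-\bm\pi)\to0$. Replacing $\bm\pi_s$ by $\bm\pi$ therefore changes $f_s(\bm U)$ by $o(\sqrt{q_s})$ in $L^2$. Let $\Gamma$ be the covariance function of $x\mapsto W(x\bm 1)-\sum_j\pi_jW_j(x)$. By regular variation,
\[
\rho_\alpha\sigma_n^2\to\int_0^1\!\!\int_0^1\Gamma(x,y)\frac{dx\,dy}{xy}-2\int_0^1\Gamma(x,1)\frac{dx}x+\Gamma(1,1).
\]
As in \cite{css}, the first two terms cancel because $\Gamma$ is symmetric and homogeneous of order one. The last term is $\rho_\alpha v(\bm\pi)$, which depends on $\bm\pi$ only through $\Sigma\bm\pi$. The bounds on $v(\bm\pi)$ follow from $\rho_\alpha\le\rho_{\{j,j'\}}\le1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
If (C1) and (C2) hold and $\rho_\alpha>0$, inclusion--exclusion gives (C4) with $c=r/\rho_\alpha$ and $q_1(t)=t^\gamma$. So assume (C4). Then $t_0\to0$ and $nt_0\ge k_0\to\infty$.

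For fixed $\lambda$, the choice \eqref{eq:tune} gives $t\le t_0$, $t/t_0\to1$ and $n/N\to\lambda$. By the homogeneity of $c$, the expansion (C4) at $t_0$ yields $\delta=O(q_1(t_0))$ and $q(t)\sim q(t_0)$. Regular variation gives $\delta'\to0$ in Condition~\ref{c:doa}(a). Thus all conditions except $\lambda,B\to\infty$ hold for each fixed $\lambda$. By a diagonal argument, they all hold, with $k\sim k_0$, when $\lambda\to\infty$ slowly enough. Apply \eqref{eq:lin} together with (i) or (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:large}]
Here $t\sim t_0$, $K\sim K_0$ and $B\sim\lambda$. The assumptions imply $t/\rho_\alpha\to0$. Lemma~\ref{lem:ms} gives $k\sim\rho_\alpha K_0$ and $\delta=O(t/\rho_\alpha)$, with $c=r/\rho_\alpha$ and $\eta=1$. In Condition~\ref{c:doa}(b), $\delta'=t$. The three conditions now follow from the bound on $\lambda$. Apply Theorem~\ref{th:main} with (ii).
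\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
We have $\xi_b(1)=\xi_b(\eta)-(1-\eta)n_b$, where $n_b$ counts the $i$ in batch $b$ with $m\le T_i<N$. By Step~4 above, $\sum_bn_b=k\{1+o_{\PP}(1)\}$ and $\sum_b\PE n_b^2=O(k^2/B+k)=o(k^2)$. Using \eqref{eq:stud}, we obtain
\[
S(1)=\frac{k^{-1/2}\sum_b\xi_b(\eta)-\sqrt k(1-\eta)\{1+o_{\PP}(1)\}}{\sigma_n+o_{\PP}(1+\sqrt k(1-\eta))}.
\]
Both claims follow, the second with the help of Theorem~\ref{th:main}(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:many}]
Fix a sequence of groups, and let $x\to\infty$ with $x^2=o(\min(B,k))$. By the union bound, it suffices to show that
\[
\PP[|S(\eta)|>x]\le\exp\{-(1-o(1))x^2/2\}.
\]
We use the truncation method for self-normalized sums of Shao \cite{shao}.

Put $\zeta_b=\xi_b(\eta)/(\sigma_n\sqrt{Nq})$. By \eqref{eq:batch}, \eqref{eq:mom} and \eqref{eq:bias}, $\PE\zeta_1=o(B^{-1/2})$ and $\PE\zeta_1^2\to1$. Moreover, $\zeta_1=\zeta'+\zeta''$ with $\PE\zeta'^4=O(1+B/k)$ and $\PE\zeta''^2\to0$. Fix a small $\theta>0$ and put $a=\theta\sqrt B/x$. Then
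\begin{equation}\label{eq:trunc}
\PE[\zeta_1^2;|\zeta_1|>a]\le16\,\PE\zeta'^4/a^2+4\,\PE\zeta''^2\to0.
\end{equation}
Let $\bar\zeta_b=\zeta_b\un\{|\zeta_b|\le a\}$. For large $n$, each of the following two events has probability at most $e^{-x^2}$.
\begin{itemize}
\item More than $\theta x^2$ of the $|\zeta_b|$ exceed $a$. Their number is binomial with mean $\mu=o(x^2)$ by \eqref{eq:trunc}, so the probability is at most $\{e\mu/(\theta x^2)\}^{\theta x^2}$.
\item $\sum_b\bar\zeta_b^2<(1-3\theta)B$. Eventually $\PE\bar\zeta_1^2\ge1-\theta$ and $\PE\bar\zeta_1^4\le2a^2$. The lower-tail inequality for sums of nonnegative variables then gives the bound $\exp\{-(2\theta B)^2/(4Ba^2)\}=e^{-x^2}$.
\end{itemize}
Outside the first event, $|\sum_b(\zeta_b-\bar\zeta_b)|\le\sqrt\theta\,x(\sum_b\zeta_b^2)^{1/2}$ by the Cauchy--Schwarz inequality. Outside both events, $|S(\eta)|>x$ therefore implies
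\[
\Bigl|\sum_b\bar\zeta_b\Bigr|>(1-\sqrt\theta)\sqrt{1-3\theta}\;x\sqrt B.
\]
By \eqref{eq:trunc}, $B\,\PE\bar\zeta_1=o(x\sqrt B)$. Since $ax\sqrt B=\theta B$, Bernstein's inequality bounds the probability of the last event by $2\exp\{-(1-O(\sqrt\theta))x^2/2\}$. Let $\theta\to0$.
\end{proof}

\end{document}
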